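\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\Fq}{\mathbf{F}_q}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\In}{\operatorname{In}}

\begin{document}

\title{Optimality of Network Coding in\\ Adaptively Scheduled Packet Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the optimality theorem for packetized random linear network coding (PNC) to adaptive networks. Haeupler, Kim and M\'edard showed that PNC and two finite-buffer variants attain the min-cut of the time expanded network if the schedule is independent of the coding coefficients. Our adversary instead builds the schedule online and sees all past coefficients, though no future ones. It is limited to $N$ events and to $w$ buffers, packets and messages in use at a time.

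For $k\ge2$ messages and any $s\ge1$, a field of size $q\ge24Nw^s/\delta$ ensures, with probability $1-\delta$, that every node always has at least a fraction $s/(s+1)$ of its min-cut in the realized schedule. For $s=k-1$ it has the whole min-cut. A sharper form of this condition is optimal up to a factor $O(k^2)$ when $\delta$ is constant, $N\ge2kw$, buffers hold $k$ packets, and $s\le(w-3)/2$ is an integer with $s+1$ dividing $k$.

Exact optimality of the unmodified protocols therefore needs very large fields. We avoid them by an explicit padding at the sources. With probability $1-\delta$, every node then decodes at the first moment at which routing in hindsight could have brought it all messages. For $\ell$-bit messages and any $0<\eps\le1$, packets have $(1+\eps)\ell+O(k\eps^{-1}\log(kw)+k\log(N/\delta))$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear codes attain the multicast capacity of a network \cite{lyc}, and so do random linear codes over a large enough field \cite{ho}. Their packetized implementation, PNC \cite{chou,lun}, needs no knowledge of the topology. Haeupler, Kim and M\'edard \cite{hkm} proved that PNC is optimal on each individual schedule: with high probability every node learns as much as could have been routed to it in hindsight. They proved the same for two variants with finite buffers, the recombinator and the accumulator. A field of size polynomial in the size of the schedule suffices.

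Their theorem assumes that the schedule is independent of the coding coefficients. This excludes adaptive adversaries, which are standard for dynamic networks \cite{klo}, and any scheduler that reacts to what the nodes know. For adaptive networks there are bounds on the stopping time in terms of connectivity or expansion, for PNC \cite{haeupler} and for finite buffers \cite{onepacket}. Haeupler and Karger \cite{hk} obtain $O(n+k)$ rounds for $k$ messages on $n$ always connected nodes, with $q=n^{\Omega(k)}$, even if the adversary knows future coefficients. These bounds are order optimal in the worst case, but they do not compare the protocol with the optimum of the schedule that occurred. The deterministic universal code of \cite{universal} works on every network, but for general rates its complexity is exponential. Recent polynomial-time constructions of time-optimal broadcast codes \cite{egp} and of approximate representations of min-cut functions \cite{kk} take the whole graph as input.

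We show what the three protocols achieve without independence. Let the adversary be limited to $N$ events and to $w$ buffers, packets and messages in use at a time, and let $\delta$ be the failure probability.
\begin{itemize}
\item If $q\ge24Nw^s/\delta$, all nodes always hold a fraction $s/(s+1)$ of their min-cut. For $s=k-1$ they hold all of it. The length of the schedule enters $q$ only linearly, whatever $s$ is (Theorem~\ref{thm:main}, parts 1 and 2).
\item If the sources pad their messages by a fraction $\eps$, every node decodes at exactly the optimal time with $\log q=O(\eps^{-1}\log(kw)+\log(N/\delta))$. For constant $\eps$ and all parameters polynomial in $n$, the header has $O(k\log n)$ bits, as in the non-adaptive theorem (part 3).
\item For integer $s$, long enough schedules and buffers of size at least $k$, an explicit adversary shows that the sharp form of the first bound is tight up to a factor $O(k^2/\delta^2)$. Section~\ref{sec:lower} gives the exact range of parameters.
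\end{itemize}

The closest earlier arguments are the construction of generic codes \cite{lyc} and Wu's codes for distributed storage \cite{wu}. Both choose coefficients centrally so that no relevant set of packets ever has deficient rank. A union bound in their style gives the case $s=k-1$, and we claim little novelty for that case alone. Over smaller fields deficient sets do occur, and the adversary can collect and combine them for a long time. Our main contribution is a potential function that limits how far these losses can accumulate. We also use the test vectors of projection analysis \cite{haeupler,onepacket} and the subspace designs of Guruswami and Kopparty \cite{gk}. Correcting rank loss by an outer code is an established idea, see \cite{skk} for a single source.

Section~\ref{sec:nc} reviews the protocols and Section~\ref{sec:model} defines adaptive schedules. Section~\ref{sec:results} proves the upper bounds and then presents the matching adversary. Section~\ref{sec:conclusion} concludes.

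\section{Network Coding Review}\label{sec:nc}

\subsection{Memoryless Setting}

In a fixed acyclic circuit, each edge carries a linear combination of the edges entering its tail. The rank of a set of edges is at most the min-cut separating it from the source. For any one set, random coefficients give equality with high probability once $q$ is polynomial in the size of the circuit \cite{ho}. The proof in \cite{hkm} turns a schedule into such a circuit and applies this fact. That route is closed to us, because under an adaptive schedule the circuit depends on the coefficients.

\subsection{PNC and its Finite Memory Variants}\label{sec:pnc}

There are $k\ge2$ messages, written as vectors over $\Fq$. A packet consists of a \emph{header} $y\in\Fq^k$ and a \emph{payload}, which is the combination of the messages with coefficients $y$. Message $i$ is itself a packet whose header is the unit vector $u_i$. Node $v$ has a buffer of $\mu_v\in\{1,2,\dots,\infty\}$ packets, initially all zero. When asked to send, it emits a uniformly random element of the span of its buffer. On reception it follows one of three rules \cite{chou,lunfinite,onepacket,hkm}.
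\begin{itemize}
\item \emph{PNC} ($\mu_v=\infty$) stores the received packets.
\item The \emph{recombinator} refills its buffer with $\mu_v$ independent uniform elements of the span of the stored and received packets. It may also do so after sending, as in \cite{hkm}.
\item The \emph{accumulator} adds to each stored packet an independent uniform combination of the received packets.
\end{itemize}
Different nodes may use different rules and buffer sizes. Logarithms are to base two.

\section{Network Model: Adaptive Time Expanded Hypergraphs}\label{sec:model}

We use the information flow graph of \cite{hkm}, but let it grow during the execution. Its edges are hyperedges, so an edge may enter several vertices and is paid for only once in a cut. An edge is \emph{open} from its creation until it is closed. Only open edges can enter a new vertex.

\begin{definition}[Schedule]
A schedule is a sequence of events. An event at node $v$ and time $t$ creates a vertex $v_t$. Its set $\In(v_t)$ of incoming edges contains the open memory edge of $v$, if there is one.
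\begin{itemize}
\item In a \emph{receive} event, $\In(v_t)$ also contains some open packet and message edges. A new memory edge of capacity $\mu_v$ leaves $v_t$.
\item In a \emph{send} event, first a packet edge of capacity $1$ and then a new memory edge of capacity $\mu_v$ leave $v_t$.
\end{itemize}
After the event the old memory edge is closed. Between events any edge may be closed, and the \emph{message edge} of a message may be created if it has none yet. This edge leaves the supersource and has capacity $1$.
\end{definition}

Closing a packet or message edge means that it is never delivered again. Closing a memory edge means that the node leaves or loses its buffer. The model thus covers broadcast, delays, losses and messages generated at several nodes. Every finite schedule of \cite{hkm} takes this form when its events are listed in order of time.

Packet and memory edges are called \emph{coding edges}. We write $c_e$ for the capacity of an edge $e$. If a coding edge $e$ leaves $v_t$, its \emph{parents} are $P_e=\In(v_t)$.

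\begin{definition}[Adaptive adversary]
An \emph{$(N,w)$-adversary} builds a schedule step by step. It knows the messages and all coefficients drawn so far. The coefficients of a coding edge are drawn when the edge is created. There are at most $N$ events, and at most $w$ edges are open whenever a coding edge is about to be created.
\end{definition}

In particular the adversary may inspect a packet before it decides who receives it. One can always take $w=k+2N$, but $w$ is usually far smaller. Suppose that $n$ nodes each send one packet per round, that packets live for one round, and that the messages are handed out one at a time at the start. Then $w=2n$ suffices for any number of rounds. The bounds $N$ and $w$ are used only to choose the field.

\section{Our Results}\label{sec:results}

Let $W_e\subseteq\Fq^k$ be the span of the headers carried by an edge $e$. For a set $S$ of edges let $W_S=\sum_{e\in S}W_e$ and $\rk(S)=\dim W_S$. A \emph{path} is a sequence of edges that starts with a message edge and in which each edge is a parent of the next. Let $\cut(S)$ be the least total capacity of a set of edges that meets all paths ending in $S$. The \emph{defect} of $S$ is
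\[
\Delta(S)=\cut(S)-\rk(S).
\]
None of these quantities is changed by later events. We write $\rk(v_t)$ and $\cut(v_t)$ when $S=\In(v_t)$, and $S+e$ for $S\cup\{e\}$.

Our benchmark is that of \cite{hkm}. Fix the realized schedule and let each packet hold one message. By max-flow min-cut, $\cut(v_t)$ messages can be routed to $v_t$, and no protocol with the same buffers can deliver more. The \emph{optimal time} of $v$ is therefore the first $t$ with $\cut(v_t)=k$. The benchmark has neither headers nor padding. We account for both in the packet length.

\begin{lemma}\label{lem:cut}
For every set $S$ of edges and every edge $e$:
\begin{enumerate}
\item[(a)] $\rk(S)\le\cut(S)\le k$;
\item[(b)] $\cut(S+e)\le\cut(S)+c_e$;
\item[(c)] $\cut(S+e)\le\cut(S\cup P_e)$ if $e$ is a coding edge.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If a set $Z$ meets all paths ending in $e$, then $W_e\subseteq W_Z$, by induction on the order of creation. Since $\dim W_z\le c_z$ for each $z\in Z$, and since the message edges meet all paths, (a) follows. For (b), add $e$ to a cut for $S$. For (c), note that every path ending in $e$ passes through $P_e$.
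\end{IEEEproof}

\subsection{General Approach}

A defect is born when a new edge adds less to some subspace than its capacity and its parents would allow. We keep a \emph{record} of each such accident, consisting of the subspace and the total loss that led to it. A record stays valid after the edges that caused it have been closed.

The proof has three steps. First, the defect of every set of open edges is explained by one record inside its span. Second, the open edges can extend a record in only few ways, however old the record is. A suitably weighted count of the records therefore grows slowly, and a large defect is possible only in a large dimension. Third, the same bound holds for every subset of the messages, which is what the padding needs to correct the remaining defect.

\subsection{Protocols and their Freshness}

The analysis uses only the following property of the protocols.

\begin{definition}[Fresh process]
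Consider a random sequence of edge creations and closings, together with a growing history that determines everything that has happened so far. The edge of message $i$ carries the span of $u_i$. The capacity and the open parents of a coding edge $e$ are determined by the history before $W_e$ is drawn. We require $W_e\subseteq W_{P_e}$ and $\dim W_e\le c_e$, and $W_e=W_{P_e}$ if $c_e=\infty$. The process is \emph{fresh} if, whenever $c_e<\infty$,
\begin{equation}\label{eq:fresh}
\Pr[f\perp W_e\mid\text{history}]\le q^{-c_e}
\end{equation}
for every $f\in\Fq^k$ that is not orthogonal to $W_{P_e}$. It is an \emph{$(N,w)$-process} if it has at most $2N$ coding edges and at most $w$ edges are open before each of them is created.
\end{definition}

The next observation is essentially in \cite[Lemmas 5.2 and 5.3]{onepacket}.

\begin{lemma}\label{lem:fresh}
Under an $(N,w)$-adversary, the protocols of Section~\ref{sec:pnc} produce a fresh $(N,w)$-process.
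\end{lemma}
\begin{IEEEproof}
Only \eqref{eq:fresh} needs proof. A uniform element of $W_{P_e}$ has a uniform inner product with $f$. This covers packet edges and recombined buffers. For a PNC buffer, or a buffer left unchanged by a send event, $W_e=W_{P_e}$ and the probability is zero. Finally let an accumulator receive packets. If one of their headers is not orthogonal to $f$, the $\mu_v$ new inner products with $f$ are independent and uniform. Otherwise they equal the old ones, which are not all zero.
\end{IEEEproof}

Let $e$ be a coding edge and $F\subseteq\Fq^k$ a subspace. The \emph{loss} of $e$ on $F$ is $0$ if $F+W_e=F+W_{P_e}$. Otherwise $c_e$ is finite, and the loss is
\[
c_e-\bigl(\dim(F+W_e)-\dim F\bigr)\ \ge\ 0 .
\]

\begin{lemma}\label{lem:loss}
In a fresh process, let $F$ be determined by the history before $W_e$ is drawn, and let $j$ be the loss of $e$ on $F$. For $1\le Q\le q$,
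\[
\E\bigl[Q^j\,\mathbf 1_{j\ge1}\mid\text{history}\bigr]\le 2Q/q .
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $c=c_e$ is finite. Put
\begin{align*}
D&=\dim(F+W_{P_e})-\dim F,\\
g&=\dim(F+W_e)-\dim F,
\end{align*}
and $z=k-\dim(F+W_{P_e})$. There are $q^z(q^D-1)$ vectors orthogonal to $F$ but not to $W_{P_e}$. Exactly $q^z(q^{D-g}-1)$ of them are orthogonal to $W_e$. By \eqref{eq:fresh}, conditionally on the history,
\[
\E[q^{D-g}-1]\le q^{D-c}.
\]
The variable on the left is nonnegative. If $j\ge1$, then $g<D$ and $g=c-j$, so this variable is at least $q^{D-c+j}/2$. Hence $\E[q^j\mathbf 1_{j\ge1}]\le2$. The claim follows because $Q^j\le(Q/q)q^j$ for $j\ge1$.
\end{IEEEproof}

\subsection{Padding at the Sources}\label{sec:pad}

Fix an integer $a$ with $3\le a\le k$ and put
\[
L=a\lceil k/a\rceil,\qquad h=2L/a ,
\]
so that $k\le L<2k$ and $h<L$. Let $q>2k^2$ and let $\gamma$ generate $\Fq^*$.

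\begin{definition}[Padded protocol]
Let $C_i$ be the space of polynomials over $\Fq$ of degree less than $L$ that are divisible by
\[
Z_i(X)=\prod_{t=0}^{h-1}\bigl(X-\gamma^{(i-1)h+t}\bigr).
\]
A source of message $i$ splits it into blocks of $L-h$ symbols. It reads each block as a polynomial and replaces it by the $L$ coefficients of its product with $Z_i$. The nodes then run the protocols of Section~\ref{sec:pnc} unchanged.
\end{definition}

A source needs only its own message and that message's index. The spaces $C_i$ form the subspace design of Guruswami and Kopparty \cite{gk}. We include their argument for the case we need.

\begin{lemma}[\cite{gk}]\label{lem:design}
Let $I\subseteq\{1,\dots,k\}$, and let nonzero polynomials $p_i\in C_i$, $i\in I$, span a space of dimension $m$, where $1\le m\le h$. Then $|I|(h-m+1)\le m(L-1)$.
\end{lemma}
\begin{IEEEproof}
Choose a basis $g_1,\dots,g_m$ of the span consisting of monic polynomials of distinct degrees $d_1,\dots,d_m$. Let
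\[
D(X)=\det\bigl(g_b(\gamma^jX)\bigr)_{0\le j<m,\ 1\le b\le m}.
\]
The coefficient of $X^{d_1+\dots+d_m}$ is the Vandermonde determinant of the distinct elements $\gamma^{d_b}$. So $D$ is nonzero, and its degree is at most $m(L-1)$. Let $i\in I$, $0\le t\le h-m$ and $x=\gamma^{(i-1)h+t}$. Then $p_i$ vanishes at $x,\gamma x,\dots,\gamma^{m-1}x$, so the columns are dependent at $x$ and $D(x)=0$. This gives $|I|(h-m+1)$ distinct roots.
\end{IEEEproof}

\subsection{Defect and Optimality Proofs}

Records are a tool of the analysis. The nodes do not compute them.

\begin{definition}[Records]
A \emph{record} is a pair $(U,d)$ of a subspace $U\subseteq\Fq^k$ and an integer $d\ge0$. The multiset of records initially contains only $(\{0\},0)$, and records are never removed. Just before a coding edge $e$ is created, an \emph{extension} of a record $(U,d)$ is any subspace $F=U+W_A$, where $A$ is a set of open edges. For each existing record $(U,d)$ and each of its extensions $F$ on which $e$ has loss $j\ge1$, we add the record $(F,d+j)$.
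\end{definition}

\begin{lemma}\label{lem:cover}
At every moment, each set $S$ of open edges has a record $(U,d)$ with $U\subseteq W_S$ and $\Delta(S)\le d$.
\end{lemma}
\begin{IEEEproof}
Say that such a record \emph{serves} $S$. The initial record serves the empty set, and closing an edge creates no new sets. Suppose that an edge $e$ is created. Let $S$ be a set of edges that were open just before, and let $(U,d)$ serve $S$. We find a record for $S+e$.

If $e$ is the edge of message $i$, then all earlier headers vanish in coordinate $i$. The rank grows by one, so $(U,d)$ serves $S+e$ by Lemma~\ref{lem:cut}(b).

If $e$ is a coding edge and $W_S+W_e=W_S+W_{P_e}$, then $S+e$ and $S\cup P_e$ have the same span. By Lemma~\ref{lem:cut}(c), $\Delta(S+e)\le\Delta(S\cup P_e)$. The edges of $S\cup P_e$ were open before $e$ was created, so some record serves this set. That record serves $S+e$.

In the remaining case the rank grows by $c_e-j$, where $j$ is the loss of $e$ on $W_S$. Lemma~\ref{lem:cut}(b) gives $\Delta(S+e)\le d+j$. If $j=0$, then $(U,d)$ serves $S+e$. If $j\ge1$, note that $W_S=U+W_S$ is an extension of $(U,d)$. So the record $(W_S,d+j)$ has just been added, and it serves $S+e$.
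\end{IEEEproof}

\begin{lemma}\label{lem:tail}
Consider a fresh $(N,w)$-process. Let $\lambda,Q\ge1$ and $0<\delta<1$, and assume
\[
q\ge4NQ(1+1/\lambda)^w .
\]
With probability at least $1-\delta$, every set $S$ of simultaneously open edges with $\Delta(S)\ge1$ satisfies
\begin{equation}\label{eq:tail}
Q^{\Delta(S)}<\frac2\delta\,\lambda^{\rk(S)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Give the record $(U,d)$ the weight $Q^d\lambda^{-\dim U}$. Let $\Phi_t$ be the total weight after $t$ coding edges, held constant once the process ends. Thus $\Phi_0=1$.

Fix the history before a coding edge, and fix a record $(U,d)$. For each extension $F$ choose an inclusion-minimal set $A$ of open edges with $F=U+W_A$. When the edges of $A$ are added to $U$ one at a time, each raises the dimension. Hence $|A|\le\dim F-\dim U$. Distinct extensions have distinct sets $A$, and at most $w$ edges are open, so
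\[
\sum_F\lambda^{-\dim F}\le\lambda^{-\dim U}\sum_A\lambda^{-|A|}
\le\lambda^{-\dim U}(1+1/\lambda)^w .
\]
By Lemma~\ref{lem:loss}, the records derived from $(U,d)$ in this step have expected total weight at most
\[
\frac{2Q}{q}\,Q^d\lambda^{-\dim U}(1+1/\lambda)^w
\le\frac1{2N}\,Q^d\lambda^{-\dim U}.
\]
Summing over the records gives $\E[\Phi_{t+1}]\le(1+\frac1{2N})\E[\Phi_t]$, and therefore $\E[\Phi_{2N}]<3$. The records other than the initial one have total weight $\Phi_{2N}-1$. By Markov's inequality this is less than $2/\delta$ with probability at least $1-\delta$.

Assume this event and let $\Delta(S)\ge1$. The record that serves $S$ by Lemma~\ref{lem:cover} is not the initial one. Its weight is at least $Q^{\Delta(S)}\lambda^{-\rk(S)}$, which proves \eqref{eq:tail}.
\end{IEEEproof}

For the padding we need to know how the defect is spread over the messages. For $I\subseteq\{1,\dots,k\}$ let $\Fq^I$ be the space of vectors supported in $I$.

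\begin{lemma}\label{lem:subsets}
Consider a fresh $(N,w)$-process with $q\ge24N(2kw)^a/\delta$, where $a\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, every set $S$ of simultaneously open edges with $\cut(S)=k$ satisfies
\[
\dim\bigl(W_S^\perp\cap\Fq^I\bigr)<|I|/a\quad\text{for all nonempty }I .
\]
\end{lemma}
\begin{IEEEproof}
Fix $I$. Delete the message edges outside $I$, project all headers onto the coordinates in $I$, and keep the original history. The projection preserves inner products with vectors in $\Fq^I$, so the result is a fresh $(N,w)$-process for $|I|$ messages. Denote its cut, rank and defect by $\cut_I$, $\rk_I$ and $\Delta_I$.

A cut in this process, together with the deleted message edges, is a cut in the original one. Thus $\cut(S)=k$ implies $\cut_I(S)=|I|$, and then
\[
\Delta_I(S)=|I|-\rk_I(S)=\dim\bigl(W_S^\perp\cap\Fq^I\bigr).
\]
Apply Lemma~\ref{lem:tail} with $\lambda=w$, $Q=(2/\delta)(2kw)^a$ and failure probability $\delta(2k)^{-|I|}$. Its hypothesis holds because $(1+1/w)^w<3$. Over all nonempty $I$ the failure probabilities sum to $\delta((1+\frac1{2k})^k-1)<\delta$. If no failure occurs and $d=\Delta_I(S)\ge1$, then
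\[
\frac2\delta(2kw)^{ad}\le Q^d<\frac2\delta(2k)^{|I|}w^{|I|},
\]
so $d<|I|/a$. For $d=0$ there is nothing to prove.
\end{IEEEproof}

The sharp form of our condition on the field uses the quantity
\[
B(w,s)=\min_{\lambda\ge1}\lambda^s(1+1/\lambda)^w\le\min\{3w^s,\,2^w\}.
\]
It equals $w^w/(s^s(w-s)^{w-s})$ for $s\le w/2$, and $2^w$ for $s\ge w/2$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $k\ge2$ messages be disseminated by PNC, recombinator or accumulator nodes with arbitrary buffer sizes, under an arbitrary $(N,w)$-adversary. Let $0<\delta<1$. Each of the following holds with probability at least $1-\delta$, for all nodes and times simultaneously.
\begin{enumerate}
\item If $s\ge1$ is real and $q\ge8NB(w,s)/\delta$, then either $\rk(v_t)=\cut(v_t)$ or
\[
\rk(v_t)>\frac{s}{s+1}\,\cut(v_t).
\]
\item If $q\ge8NB(w,k-1)/\delta$, then $\rk(v_t)=\cut(v_t)$.
\item Let the messages have $\ell$ bits and let $0<\eps\le1$. For a field and an explicit source padding that depend only on $k,N,w,\eps,\delta$, node $v$ can decode all messages whenever $\cut(v_t)=k$. Each packet, header included, has at most
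\[
(1+\eps)\ell+O\bigl(k\eps^{-1}\log(kw)+k\log(N/\delta)\bigr)
\]
bits.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:fresh} the execution is a fresh $(N,w)$-process. The edges of $S=\In(v_t)$ are simultaneously open.

\emph{Part 1.} Let $\lambda$ attain the minimum in $B(w,s)$ and apply Lemma~\ref{lem:tail} with $Q=(2/\delta)\lambda^s$. If $\Delta(S)\ge1$, then \eqref{eq:tail} gives $\lambda^{s\Delta(S)}<\lambda^{\rk(S)}$. This forces $\lambda>1$ and $s\Delta(S)<\rk(S)$, which is the claimed inequality.

\emph{Part 2.} Take $s=k-1$ above. If $\Delta(S)\ge1$, then $\rk(S)>k-1$ and so $\cut(S)>k$. This contradicts Lemma~\ref{lem:cut}(a).

\emph{Part 3.} Let $a=2+\lceil2/\eps\rceil$ and let $q$ be the least power of two that is at least $24N(2kw)^a/\delta$. Then
\begin{equation}\label{eq:logq}
\log q\le a\log(2kw)+\log(N/\delta)+6 .
\end{equation}
If $a>k$, part 2 applies and no padding is needed. Packets then have at most $\ell+(k+1)\log q$ bits. Otherwise we use the padding of Section~\ref{sec:pad}. The header has $k\log q$ bits, and the payload has
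\[
\Bigl\lceil\frac{\ell}{(L-h)\log q}\Bigr\rceil L\log q
\le\frac{a}{a-2}\,\ell+2k\log q
\]
bits. Since $a/(a-2)\le1+\eps$, the length bound follows from \eqref{eq:logq}.

Assume the conclusion of Lemma~\ref{lem:subsets} and let $\cut(S)=k$. One block of the padded messages is a $k\times L$ matrix $M$ whose $i$th row lies in $C_i$. The node knows $yM$ for all $y\in W_S$. It suffices to show that these linear conditions determine $M$, since the node can then solve for it.

If they do not, the difference of two solutions is a nonzero matrix whose $i$th row lies in $C_i$ and whose columns lie in $W_S^\perp$. Let $I$ index its nonzero rows and let $m\ge1$ be its rank. The columns lie in $W_S^\perp\cap\Fq^I$, so
\[
m<|I|/a\le L/a=h/2 .
\]
In particular $h-m+1>L/a$. Applying Lemma~\ref{lem:design} to the nonzero rows gives $|I|\,L/a<mL$. Thus $m>|I|/a$, a contradiction.
\end{IEEEproof}

\subsection{A Matching Adversary}\label{sec:lower}

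The adversary below waits for $s+1$ packets that happen to be dependent. It does this separately for each of $b$ groups of messages.

\begin{theorem}\label{thm:lower}
Let $s,b\ge1$ be integers with $s\le w-3$ and $b(s+1)\le k$. Let $N\ge2kw$ and $0<\delta<1$, and assume
\[
q\le\frac{\delta N}{6b^2(s+1)}\binom{w-3}{s}.
\]
For each of the three protocols, with $b+1$ nodes whose buffers have size at least $k$, there is an $(N,w)$-adversary that with probability at least $1-\delta$ produces a vertex $v_t$ with $\cut(v_t)=k$ and $\rk(v_t)\le k-b$.
\end{theorem}
\begin{IEEEproof}
Put $m=w-2$ and $R=\lfloor(N-2k)/(bm)\rfloor-1$. Since $b\le k/2$, we have $2k+2bm\le kw\le N/2$, and so $R\ge N/(2bm)$.

One node $v$ is the sink and the others are hubs. Each hub has its own group of $s+1$ messages, and the hubs act one after another. A hub first receives its messages one at a time, and each message edge is closed after delivery. It then runs at most $R+1$ rounds and sends $m$ packets in each. A round \emph{succeeds} if some $s+1$ of its headers are linearly dependent. In that case these $s+1$ packets are delivered to $v$, and the hub leaves. All packet edges are closed at the end of each round. Finally, the messages that belong to no group are handed to $v$ one at a time. If some hub has no successful round, the adversary stops.

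There are at most $2k+b(R+1)m\le N$ events. At most $m+2=w$ edges are open before any coding edge is created. If every hub succeeds, all $k$ messages can be routed to the last vertex of $v$, while each group contributes rank at most $s$. It remains to bound the probability that a given hub fails.

Its headers lie in a space $V$ of dimension $s+1$. Suppose that any $s+1$ of the $m$ headers in a round are independent. Modulo $s-1$ of them, the other $m-s+1$ are pairwise independent in a plane, so $m\le q+s$. If $m>q+s$, every round therefore succeeds. We may assume $m-s-1\le q-1$.

Draw $Rm$ independent uniform vectors of $V$ in advance. Use them as the hub's successive headers in the first $R$ rounds for as long as its buffer spans $V$. If its buffer ever fails to span $V$ at a send event, it never spans $V$ again, and round $R+1$ succeeds if it is reached. So the hub can fail only if none of the $R$ rounds drawn in advance succeeds.

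For each of these rounds and each hyperplane of $V$, consider the event that at least $s+1$ of the $m$ vectors lie in the hyperplane. Any such event makes the round succeed. Its probability is at least
\[
\binom m{s+1}\frac{(1-1/q)^{m-s-1}}{q^{s+1}}\ge\frac1{3q^{s+1}}\binom m{s+1}.
\]
There are at least $q^s$ hyperplanes. The events are pairwise independent, because two non-proportional linear forms take independent values on a uniform vector. If $X$ counts the events that occur, Chebyshev's inequality gives
\[
\Pr[X=0]\le\frac1{\E[X]}\le\frac{3q}{R\binom m{s+1}}
\le\frac{6b(s+1)q}{N\binom{w-3}{s}}\le\frac\delta b .
\]
A union bound over the hubs completes the proof.
\end{IEEEproof}

To compare the two theorems, let $s\le(w-3)/2$ be an integer. The standard entropy estimate for binomial coefficients \cite[Ch.~10]{ms} gives the first inequality in
\[
B(w,s)\le\sqrt{8s}\binom ws\le8\sqrt{8s}\binom{w-3}s .
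\]
If $s+1$ divides $k$, take $b=k/(s+1)$. The adversary then forces $\rk(v_t)\le\frac s{s+1}\cut(v_t)$ with $\cut(v_t)=k$. So the condition in part 1 of Theorem~\ref{thm:main} is tight up to a factor $O(k^2/\delta^2)$. For $w\ge5$, taking $b=1$ and $s=\min\{k-1,\lfloor(w-3)/2\rfloor\}$ shows that the condition in part 2 is tight up to a factor $O(k^{3/2}/\delta^2)$.

The same adversary shows that small fields require padding. It looks only at headers, and for $b=k/(s+1)$ it leaves the sink with at most $ks/(s+1)$ independent payloads. These can determine all $k\ell$ message bits only if each has at least $(1+1/s)\ell$ bits, however the sources encode.

Finally, PNC needs a large field even if recipients must be chosen before a packet is drawn. Let a hub with all $k$ messages send one packet to each of $m\ge k$ relays. Then let $k$ relays with dependent headers send to the sink. By the estimate above, with one round and $s=k-1$, such relays exist with probability at least $1-3q/\binom mk$. The sink then has min-cut $k$ and rank less than $k$.

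\section{Conclusion}\label{sec:conclusion}

The optimality of PNC and its finite memory variants does not depend on the schedule being independent of the coefficients, but adaptivity has a price in field size. Against an adversary that sees the past and not the future, a field of size about $N\binom ws$ gives a fraction $s/(s+1)$ of the realized min-cut for $s\le w/2$. This is tight in the range of Section~\ref{sec:lower}. Padding the messages by a constant fraction restores the exact optimal time over a field of size polynomial in $N$, $w$, $k$ and $1/\delta$, with no change at the relays.

Our lower bounds concern the three protocols studied here. We do not know whether a different protocol can stop at the optimal time against adaptive adversaries with a purely additive overhead of $O(k\log(kwN/\delta))$ bits for messages of every length.

\end{document}
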